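# Minimax Regret for Linear MDPs with a Burn-In Cost Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear Markov decision processes (MDPs) with dimension $d$, horizon $H$ and $A$ actions, played for $K$ episodes. Known guarantees reach the optimal dependence on $H$ only after $K$ exceeds a high power of $H$, and the lower bound matching their rate uses exponentially many actions. For i.i.d. initial states, we give a polynomial-time algorithm with regret
$$\tilde O\Big(\sqrt{d\min\{d,\log A\}H^3K}+d^3H^2\Big).$$
We also prove a lower bound that matches the first term for every $A\ge2$. The minimax rate is therefore attained after $H\cdot\mathrm{poly}(d)$ episodes, which is optimal in $H$. With polynomially many actions it equals the tabular rate $\sqrt{dH^3K}$. For adversarial initial states we obtain regret $\tilde O(\sqrt{d^3H^3K})$ for every $K\ge1$. The algorithm cuts the decrements of its value function into dyadic time blocks and height slices, and estimates each slice only from later data. Its analysis needs no covering of value functions.

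## 1 Introduction

The linear MDP [Yang and Wang, 2019; C. Jin et al., 2020] is the standard model for studying exploration with function approximation. LSVI-UCB [C. Jin et al., 2020] has regret $\tilde O(\sqrt{d^3H^4K})$ in this model. Its authors asked for the optimal dependence on $d$ and $H$, and expected that a factor $\sqrt H$ could be removed. Later algorithms reached a leading term $d\sqrt{H^3K}$ [He et al., 2023; Agarwal et al., 2023], which matches a lower bound of Zhou et al. [2021].

These results leave two gaps.

- **The burn-in grows quickly with the horizon.** The leading term dominates only when $K\gtrsim d^{12}H^{13}$ in He et al. [2023], and when $K\gtrsim d^{10}H^9$ in Agarwal et al. [2023]. Tabular MDPs can be learned at the optimal rate for all $K$ [Zhang et al., 2024a].
- **The lower bound needs about $2^d$ actions.** The efficient algorithms enumerate the actions. So their rate is not known to be optimal in the regime where they run in time polynomial in $d$.

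This leads to the following question.

> *What is the minimax regret of a linear MDP with $A$ actions, and is it attainable after a number of episodes linear in $H$?*

We determine the rate and show that the answer to the second part is yes. Let $\Gamma=\min\{d,1+\log A\}$. Our contributions are as follows.

- We first present SLICE (value iteration with sliced decrements). Its regret is $\tilde O(\sqrt{d^3H^3K})$ for every $K$, even if the initial states are chosen adaptively. This improves LSVI-UCB by $\sqrt H$ with no additive term.
- For i.i.d. initial states, we add a replay step and obtain SLICE-R, with regret $\tilde O(\sqrt{d\Gamma H^3K}+d^3H^2)$.
- We prove a lower bound $\Omega(\min\{HK,\sqrt{d\Gamma H^3K}\})$. Hence SLICE-R is minimax optimal up to logarithms once $K\ge d^5H/\Gamma$.

| Algorithm | Regret, up to logarithms | Polynomial time |
|---|---|---|
| LSVI-UCB [C. Jin et al., 2020] | $\sqrt{d^3H^4K}$ | yes |
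| ELEANOR [Zanette et al., 2020] | $d\sqrt{H^4K}$ | no |
| LSVI-UCB++ [He et al., 2023] | $d\sqrt{H^3K}+d^7H^8$ | yes |
| VOQL [Agarwal et al., 2023], rescaled | $d\sqrt{H^3K}+d^6H^6$ | yes |
| SLICE | $\sqrt{d^3H^3K}$ | yes |
| SLICE-R (i.i.d. initial states) | $\sqrt{d\Gamma H^3K}+d^3H^2$ | yes |

**Notation.** Write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. Fix a failure probability $\delta\in(0,1)$ and let $\iota=\lceil c_0\log(2dHK/\delta)\rceil$, where $c_0$ is a sufficiently large absolute constant. The symbols $\tilde O$ and $\lesssim$ hide absolute constants and fixed powers of $\iota$. They hide no dependence on $A$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(2dHK)^{O(1)}e^{-\iota}$. We intersect only polynomially many such events, so they all hold together with probability at least $1-\delta$.

## 2 Related Work

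### 2.1 Linear bandits

For general action sets, the optimal regret is $\tilde O(d\sqrt K)$ [Abbasi-Yadkori et al., 2011]. For finite action sets fixed in advance, partitioning the data into levels gives a $\sqrt{dK}$ rate up to logarithms [Auer, 2002; Chu et al., 2011; Li et al., 2019]. T. Jin [2026] shows that adaptively chosen action sets force regret $\Omega(A^{1/4}\sqrt{dK})$ when $2\le A\le d$ and $K\ge d^2$. So in bandits, a logarithmic dependence on $A$ at the $\sqrt{dK}$ rate requires a restriction on the contexts.

Our regression subroutine combines two existing techniques. From He et al. [2021] we take levels of bounded size and the use of the tightest bound across levels. From Zhao et al. [2023] we take the weights and the variance-adaptive radius of their SAVE algorithm. We include a proof of the version we need and claim no novelty for it. Collecting regression data with policies that do not depend on its noise appears in Zanette et al. [2021].

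### 2.2 RL with linear function approximation

The closest results are in the table above. Wagenmaker et al. [2022] prove first-order bounds for linear MDPs. For *time-homogeneous* linear MDPs, Zhang et al. [2024b] obtain horizon-free regret with a computationally inefficient algorithm. Their argument uses the fact that all stages share one transition kernel, which we do not assume. Vakili [2024] and Hu and Simchi-Levi [2026] consider optimal regret for kernel models.

We use several other known ideas:

- monotone iterates and reference value functions [Sidford et al., 2018; Zhang et al., 2020];
- estimating successive differences of value functions, used with a generative model by Y. Jin et al. [2024];
- dyadic partial sums [Chan et al., 2011];
- regression weights that depend on both variance and uncertainty [Zhou and Gu, 2022];
- barycentric spanners [Awerbuch and Kleinberg, 2004] and online $\ell_1$ Lewis weights [Woodruff and Yasuda, 2023].

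The main new ingredients are the sliced decomposition and Lemma A.2, which bounds its total error.

## 3 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a set of $A$ actions, deterministic rewards $r_h(s,a)\in[0,1]$ and transition kernels $P_h$, for $h\in[H]$. For $z=(s,a)$, let $P_hf(z)$ and $\mathbb V_hf(z)$ be the mean and variance of $f(s')$ under $s'\sim P_h(\cdot\mid z)$.

A policy maps a state and a stage to an action. Its value functions are $V_h^\pi$ and $Q_h^\pi$, and the optimal value function is $V_h^*$. In episode $k$ the learner chooses a policy $\pi_k$, visits the pairs $z_h^k=(s_h^k,a_h^k)$, and observes their rewards. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big].$$

**Assumption 3.1 (linear MDP).** A feature map $\phi$ into the unit ball of $\mathbb R^d$ is known. For each $h$ and each measurable $f:\mathcal S\to[-1,1]$, each of the functions $r_h$ and $P_hf$ has the form $\langle\phi(\cdot),\theta\rangle$ for some unknown $\theta$ with $\|\theta\|_2\le\sqrt d$.

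Assumption 3.1 is always in force. The next one is used only where stated.

**Assumption 3.2 (i.i.d. initial states).** Each initial state is drawn independently of the past from a fixed unknown distribution.

**Normalization.** The theorems use the scale above. In the algorithms and the upper-bound proofs we divide rewards by $H$, so that $r_h\in[0,1/H]$.

**Definition 3.3.** For $V=(V_h)_{h\le H+1}$ with $V_{H+1}=0$, the *residual* is
$$g_h^V(s,a)=V_h(s)-r_h(s,a)-P_hV_{h+1}(s,a).$$
We call $V$ a *supersolution* if $g_h^V\ge0$ everywhere.

For every policy $\pi$, telescoping gives
$$\mathbb E^\pi\Big[\sum_h g_h^V(z_h)\,\Big|\,s_1\Big]=V_1(s_1)-V_1^\pi(s_1).\tag{1}$$
In particular, every supersolution satisfies $V_1\ge V_1^*$.

Let $\mathbb E_k$ denote expectation given the history before episode $k$, not including $s_1^k$. For $V$ determined by that history, define
$$\mathrm{Res}_k(V)=\mathbb E_k\sum_h|g_h^V(z_h^k)|.$$

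## 4 Warm up: Optimal Horizon Dependence for Every Number of Episodes

**Where does the burn-in come from?** Least-squares value iteration regresses the current value function on transitions that were used to build it. The standard remedy is a union bound over a class of value functions. For the monotone iterates of LSVI-UCB++, the complexity of this class grows with $H$. Regression weights cause a further loss, since a weight chosen now must bound the variance of value functions computed later.

**Key techniques.** We regress a function only on transitions observed after that function was fixed. Each regression is an instance of Algorithm 1, which adapts to unknown variances. It is stated for responses in $[-\frac12,\frac12]$. For responses in $[-R,R]$, divide them by $2R$ and multiply the outputs by $2R$.

> **Algorithm 1: Multi-level regression**
>
> Let $l_{\max}=\lceil\log_2 2K\rceil$, $\rho_l=2^{-l}/\sqrt{50\iota}$ and $\lambda=\rho_{l_{\max}}^2/d$. Each level $l\in[l_{\max}]$ holds an initially empty list of pairs $(x,y)$, from which it computes
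> $$\Sigma_l=\lambda I+\sum xx^\top,\qquad F_l(\vartheta)=\lambda\|\vartheta\|_2^2+\sum(y-x^\top\vartheta)^2,$$
> $$\hat\theta_l=\arg\min F_l,\qquad \gamma_l=2^{1-l}\sqrt{F_l(\hat\theta_l)+3\iota}.$$
>
> **Predict at $z$.** With $\phi=\phi(z)$, output
> $$\underline m(z)=\max_l\big(\phi^\top\hat\theta_l-\gamma_l\|\phi\|_{\Sigma_l^{-1}}\big),\qquad \overline m(z)=\min_l\big(\phi^\top\hat\theta_l+\gamma_l\|\phi\|_{\Sigma_l^{-1}}\big),$$
> both clipped to $[-\frac12,\frac12]$.
>
> **Update with $(z,y)$.** Find the smallest $l$ with $\|\phi\|_{\Sigma_l^{-1}}>\rho_l$. Add $(w\phi,wy)$ to that level, where $w=\rho_l/\|\phi\|_{\Sigma_l^{-1}}$. If there is no such level, discard the observation.

**Lemma 4.1.** Let $m=\langle\phi(\cdot),\theta\rangle$ be fixed when the instance starts, with $|m|\le R$ and $\|\theta\|_2\le R\sqrt d$. Suppose the instance receives at most $K$ observations $(z_k,y_k)$. Given the past and $z_k$, let $y_k\in[-R,R]$ have mean $m(z_k)$ and variance $\sigma_k^2$. Then w.h.p. the predictions made before each observation satisfy $\underline m_k\le m\le\overline m_k$ everywhere, and
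$$\sum_k(\overline m_k-\underline m_k)(z_k)\lesssim d\sqrt{\textstyle\sum_k\sigma_k^2}+dR.$$

SLICE maintains value functions $V_{k,h}\in[0,16]$ that are nonincreasing in $k$. We decompose them in two ways.

*In time.* Let $k^\circ$ be the largest power of two not exceeding $k$. Call a positive integer $t$ a *node* if it is not a power of two, and let $\ell(t)$ be the largest power of two dividing it. Define
$$B_t=[t-\ell(t),\,t+\ell(t)),\qquad I_t=[t,\,t+\ell(t)),\qquad D_{t,h}=V_{t-\ell(t),h}-V_{t,h}.$$
Thus $B_t$ is a dyadic block, $I_t$ is its right half, and $D_{t,h}\ge0$ is the decrement over its left half. The binary expansion of $k$ gives
$$V_{k,h}=V_{k^\circ,h}-\sum_{t:\,k\in I_t}D_{t,h},\tag{2}$$
where the sum has at most $\log_2k$ terms.

*In height.* For $\alpha\in\{8,4,2,\dots,2^{-\lceil\log_2K\rceil}\}$, define the *slice*
$$f_{t,h}^\alpha=\min(D_{t,h},2\alpha)-\min(D_{t,h},\alpha)\in[0,\alpha].$$
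The slices telescope, so
$$0\le D_{t,h}-\sum_\alpha f_{t,h}^\alpha\le 1/K.\tag{3}$$

Algorithm 2 has optional inputs that are needed in Section 5. In this section they are all zero.

> **Algorithm 2: SLICE**
>
> **Input:** a number of episodes $n\le K$.
>
> **Optional inputs:** an offset $c\in[0,15]$; a reference $\bar V_h\in[0,1]$ with $\bar V_{H+1}=0$; upper estimates $\bar q_h$ of $P_h\bar V_{h+1}$; and bonuses $u_{k,h}\ge0$ that are determined before episode $k$ and nonincreasing in $k$.
>
> For each stage $h$, use the following instances of Algorithm 1.
> - For each power of two $t$, a *root* instance with $R=17$ runs during the episodes $k\in[t,2t)$. Its response is $r_h(z_h^k)+(V_{t,h+1}-\bar V_{h+1})(s_{h+1}^k)$. Let $U_{k,h}$ be its upper prediction before episode $k$.
> - For each node $t$ and height $\alpha$, a *slice* instance with $R=\alpha$ runs during the episodes $k\in I_t$. Its response is $f_{t,h+1}^\alpha(s_{h+1}^k)$. Let $L_{k,h}^{t,\alpha}$ be the positive part of its lower prediction before episode $k$.
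>
> Set $Q_{0,h}\equiv c_h:=c+(H-h+1)/H$ and $V_{k,H+1}\equiv0$. For $k=1,\dots,n$:
> 1. For every $h$, set
> $$Q_{k,h}=\min\Big\{Q_{k-1,h},\ \Big(\bar q_h+u_{k,h}+U_{k,h}-\sum_{t:\,k\in I_t}\sum_\alpha L_{k,h}^{t,\alpha}\Big)_+\Big\}$$
> and $V_{k,h}(s)=\max_aQ_{k,h}(s,a)$.
> 2. Play the policy $\pi_k$ that is greedy for $Q_k$.
> 3. Update every running instance of stage $h$ at $z_h^k$.

**Theorem 4.2.** Run SLICE with $n=K$ and no optional inputs. With probability at least $1-\delta$:

(a) For initial states chosen by an adaptive adversary, $\mathrm{Regret}(K)\lesssim\sqrt{d^3H^3K}$.

(b) Under Assumption 3.2, $\mathrm{Regret}(K)\lesssim d\sqrt{H^3K}+d^3H^2$.

**Remark 4.3.** The regret never exceeds $HK$. So by Theorem 5.2 below, part (a) gives the optimal joint dependence on $H$ and $K$ over their entire range.

## 5 Minimax Regret for Every Number of Actions

**Intuition behind SLICE-R.** The term $d\sqrt{H^3K}$ in Theorem 4.2(b) comes only from the root instances. It becomes small once we subtract a good reference $\bar V$. The remaining task is to estimate the fixed function $P_h\bar V_{h+1}$. If the regression design is independent of its noise, a confidence radius of order $\sqrt{\log A}$ can replace $\sqrt d$. We obtain such a design by playing each policy twice and setting the second trajectory aside until the next phase.

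**Details of SLICE-R.** Let $\beta=9\sqrt{\Gamma\iota}$ and $M=30d^{3/2}\iota$.

> **Algorithm 3: SLICE-R**
>
> Run SLICE with no optional inputs for $n_0=\lceil K/d\rceil$ episodes. Set $\bar V=V_{n_0}$ and $\bar q_h^{\,0}(s,a)=\bar V_h(s)$.
>
> For phases $p=1,2,\dots$, until $K$ episodes have been played in total:
> 1. Start a new run of SLICE with $n=n_p=2^{p-1}$, offset $c=15$, reference $\bar V$, estimates $\bar q^{\,p-1}$, and bonuses $u_{k,h}(z)=15\beta\|\phi(z)\|_{\Lambda_{k,h}^{-1}}$, with $\Lambda_{k,h}$ defined in step 3. Call its episodes *main* episodes.
> 2. After main episode $k$, play $\pi_k$ once more. Mark the data of this *replay* episode with tildes. They are used only in step 4.
> 3. On the main episodes, run two more instances of Algorithm 1 per stage, with $R=1$ and responses $\bar V_{h+1}(s_{h+1}^k)$ and $\bar V_{h+1}(s_{h+1}^k)^2$. Mark their predictions with superscripts $(1)$ and $(2)$. Starting from $\Lambda_{1,h}=I/d$, define
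> $$\sigma_{k,h}^2=\overline m_{k,h}^{(2)}-\big(\underline m_{k,h}^{(1)}\big)_+^2,\qquad \omega_{k,h}(z)=\max\big\{\sigma_{k,h}^2(z),\ 1/H,\ M\|\phi(z)\|_{\Lambda_{k,h}^{-1}}\big\},$$
> $$\Lambda_{k+1,h}=\Lambda_{k,h}+\phi(z_h^k)\phi(z_h^k)^\top/\omega_{k,h}(z_h^k).$$
> 4. At the end of the phase, compute
> $$\tilde\Lambda_h=\frac Id+\sum_k\frac{\phi(\tilde z_h^k)\phi(\tilde z_h^k)^\top}{\omega_{k,h}(\tilde z_h^k)},\qquad \hat q_h^{\,p}(z)=\phi(z)^\top\tilde\Lambda_h^{-1}\sum_k\frac{\phi(\tilde z_h^k)\,\bar V_{h+1}(\tilde s_{h+1}^k)}{\omega_{k,h}(\tilde z_h^k)}.$$
> Set $b_h^p(z)=\beta\|\phi(z)\|_{\Lambda_{n+1,h}^{-1}}$ and $\bar q_h^{\,p}(s,a)=\min\{\hat q_h^{\,p}(s,a)+b_h^p(s,a),\ \bar V_h(s)\}$.

**Theorem 5.1.** Under Assumption 3.2, with probability at least $1-\delta$, SLICE-R satisfies
$$\mathrm{Regret}(K)\lesssim\sqrt{d\Gamma H^3K}+d^3H^2.$$

**Theorem 5.2.** Let $d\ge4$, $H\ge2$, $A\ge2$ and $K\ge1$. For every algorithm there is an MDP satisfying Assumptions 3.1 and 3.2 on which
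$$\mathbb E\,\mathrm{Regret}(K)=\Omega\big(\min\{HK,\sqrt{d\Gamma H^3K}\}\big).$$

**Remark 5.3.** Taking $\delta=1/(2K)$ shows that the minimax expected regret is $\tilde\Theta(\sqrt{d\Gamma H^3K})$ for $K\ge d^5H/\Gamma$. The linear dependence of this threshold on $H$ is necessary for nontrivial learning, because every algorithm has regret $\Omega(HK)$ when $K\le d\Gamma H$. For $A=\mathrm{poly}(d)$, the leading term improves on that of LSVI-UCB++ by $\sqrt d$, up to logarithms. LSVI-UCB++ does allow adversarial initial states, whereas Theorem 5.1 does not.

**Computational complexity.** The function $Q_{k,h}$ is a minimum of $k+1$ expressions, each containing $\tilde O(1)$ quadratic forms. Value functions are evaluated only at the states of the current episode. Both algorithms therefore use $\tilde O(d^2AHK^2)$ arithmetic operations, as LSVI-UCB does.

## 6 Proof Outline

**Step 1: A variance budget at every height.** Every iterate is a supersolution. By (1), the difference of two iterates has total absolute drift $O(1)$ in expectation along any policy. So for any convex Lipschitz function, the Jensen gaps of this difference sum to $O(1)$ in expectation over an episode. Using a Huber function, we find that a slice of height $\alpha$ has total variance $O(\alpha)$ over the episode.

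**Step 2: Summing over all decrements.** Each stage has order $K$ regressions, and each starts with no data. At height $\alpha$, only $\tilde O(d/\alpha)$ blocks can contain a decrement whose mean is of order $\alpha$ or more. Step 1 pays for these blocks.

In every other block, the slice is supported on next states whose value fell much further than the mean. Such a state continues to contribute to the Jensen gaps of later episodes. A potential argument charges the error to those episodes. The total error of all slices is $\tilde O(d^{3/2}\sqrt{HG^\circ}+d^2H)$, where $G^\circ$ is the total residual of the root iterates.

**Step 3: Closing the recursion.** We always have $G^\circ=O(K)$, which gives Theorem 4.2(a). With i.i.d. initial states, $G^\circ$ is at most twice the quantity being bounded, so the slices cost only $\tilde O(d^3H)$. Finally, the bonus in SLICE-R ensures that any policy with large replay widths is correspondingly far below the optimistic value. This gives a contraction from one phase to the next.

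## 7 Conclusion and Future Work

We determined the minimax regret of linear MDPs with i.i.d. initial states for every number of actions, once the number of episodes exceeds $H\cdot\mathrm{poly}(d)$. The dependence of this burn-in on $d$ remains open. For $K<d^5H/\Gamma$, our upper and lower bounds can differ by a factor of up to $d/\sqrt\Gamma$. It is also open whether the rate $d\sqrt{H^3K}$ is attainable with a burn-in linear in $H$ under adversarial initial states.

## Appendix A: Proof of Theorem 4.2

We state three lemmas, which are proved in Appendix D. For a convex function $\Phi$, define the Jensen gap
$$J_h^\Phi f=P_h[\Phi(f)]-\Phi(P_hf)\ge0.$$
For $\Phi(x)=x^2$ this equals $\mathbb V_hf$. We write $J_h^\alpha$ for the gap of the 2-Lipschitz Huber function $\Phi_\alpha(x)=\int_0^x\min(y/\alpha,2)\,dy$, $x\ge0$.

**Lemma A.1.** Let $V$ and $V'$ be determined before episode $k$ and vanish at stage $H+1$. Let $\Phi\ge0$ be convex and $C$-Lipschitz on an interval containing the values of $V-V'$, with $\Phi(0)=0$. Then
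$$\mathbb E_k\sum_hJ_h^\Phi(V_{h+1}-V'_{h+1})(z_h^k)\le C\big(\mathrm{Res}_k(V)+\mathrm{Res}_k(V')\big).$$

Let $k[j]=2^j\lfloor k/2^j\rfloor$, the start of the dyadic block of length $2^j$ that contains $k$. All sets of episodes below are intersected with $[n]$.

**Lemma A.2.** Fix $h$ and $\alpha$. Let $V_{1,h+1}\ge\dots\ge V_{n,h+1}$ be any measurable functions into $[0,16]$, and let $z_h^1,\dots,z_h^n$ be any pairs. Define
$$\mu_t=\sum_{k\in I_t}P_hf_{t,h+1}^\alpha(z_h^k),\qquad \mathsf v_t=\sum_{k\in I_t}\mathbb V_hf_{t,h+1}^\alpha(z_h^k),$$
$$\Psi_{h,\alpha}=\sum_{k=1}^n\ \sum_{0\le i<j\le\log_2k^\circ}J_h^\alpha\big(V_{k[j],h+1}-V_{k[i],h+1}\big)(z_h^k).$$
Then
$$\sum_{\text{nodes }t\le n}\min\{\mu_t,\ d\sqrt{\mathsf v_t}+d\alpha\}\lesssim d^{3/2}\sqrt{\Psi_{h,\alpha}}+d^2.$$

For a run of SLICE, define
$$G=\sum_k\mathrm{Res}_k(V_k),\qquad G^\circ=\sum_k\mathrm{Res}_k(V_{k^\circ}),\qquad\bar G=\sum_k\mathrm{Res}_k(\bar V).$$
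Under Assumption 3.2, let $v_k$, $\bar v$, $v^\pi$ and $v^*$ be the means of $V_{k,1}$, $\bar V_1$, $V_1^\pi$ and $V_1^*$ under the initial distribution.

**Lemma A.3.** Suppose that $e_h:=\bar q_h-P_h\bar V_{h+1}\ge0$ everywhere. Then w.h.p. the following hold.

(i) $Q_{k,h}\ge\min\{c_h,\ r_h+u_{k,h}+P_hV_{k,h+1}\}$ for all $k,h$, and every $V_k$ is a supersolution.

(ii) We have
$$G\le\sum_k\mathbb E_k\sum_he_h(z_h^k)+2\sum_{k,h}u_{k,h}(z_h^k)+\tilde O\Big(d\sqrt{H\bar G}+d^{3/2}\sqrt{HG^\circ}+d^2H\Big).$$

(iii) Under Assumption 3.2, $G^\circ\le2G$ and $v_n-v^*\le G/n$.

**Proof of Theorem 4.2.** By Lemma A.3(i) and (1), the conditional mean of the regret of episode $k$ is at most $\mathrm{Res}_k(V_k)$. By Lemma F.1(a), the normalized regret is w.h.p. at most $2G+\iota$.

With no optional inputs we have $e=u=0$ and $V_{k,h}\le1$. Hence $\bar G\le n$ and $G^\circ\le n$, and Lemma A.3(ii) gives $G\lesssim d^{3/2}\sqrt{Hn}+d^2H$. The normalized regret is also at most $n$, and $\min\{n,d^2H\}\le d\sqrt{Hn}$. Multiplying by $H$ proves (a).

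Under Assumption 3.2, parts (ii) and (iii) give $G\lesssim d\sqrt{Hn}+d^{3/2}\sqrt{HG}+d^2H$. Solving for $G$ yields, for any $n\le K$,
$$G\lesssim d\sqrt{Hn}+d^3H.\tag{4}$$
This proves (b). ∎

## Appendix B: Proof of Theorem 5.1

We may complete the last phase, since this only increases the regret. Then $n_p\le K$ for all $p$, and at most $3K$ episodes are played. Let $G_0$ be the value of $G$ in the initial run. We condition on the high-probability event that this run satisfies Lemma A.3 and (4). Then $\bar V$ is a supersolution, and
$$G_0\lesssim\sqrt{dHK}+d^3H,\qquad K(\bar v-v^*)\le dG_0.\tag{5}$$

Define the *ideal run* as SLICE-R with one change: $\hat q_h^{\,p}(z)$ is replaced by its projection onto the interval $P_h\bar V_{h+1}(z)\pm b_h^p(z)$. Since $P_h\bar V_{h+1}(s,a)\le\bar V_h(s)$, the errors $e_h^p=\bar q_h^{\,p}-P_h\bar V_{h+1}$ of the ideal run satisfy, for $p\ge1$,
$$0\le e_h^p(s,a)\le\min\big\{2b_h^p(s,a),\ \bar V_h(s)-P_h\bar V_{h+1}(s,a)\big\}.\tag{6}$$
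Also $e_h^0\ge0$. So Lemma A.3 applies to every phase of the ideal run. The next three lemmas are proved in Appendix E.

**Lemma B.1.** When driven by the same randomness, the actual and ideal runs w.h.p. have identical trajectories.

**Lemma B.2.** In every phase, w.h.p. $\sum_{k,h}u_{k,h}(z_h^k)\lesssim\sqrt{d\Gamma HK}+d^3H$.

**Lemma B.3.** Suppose Lemma A.3(i) holds in phase $p$ of the ideal run, and let $v^{(p)}$ be the final value $v_{n_p}$ of that phase. Then every policy $\pi$ satisfies
$$\mathbb E^\pi\sum_he_h^p(z_h)\le\tfrac15\big(v^{(p)}-v^\pi\big).$$

**Proof of Theorem 5.1.** Consider the ideal run. Let $G_p$ be the value of $G$ in phase $p$, and put $\Xi=\sqrt{d\Gamma HK}+d^3H$. Clearly $G_1\le16$.

Fix $p\ge2$. Since the iterates are supersolutions, the policies of phase $p$ satisfy $\sum_k(v^*-v^{\pi_k})\le G_p$. Lemma B.3 and Lemma A.3(iii) then give
$$\sum_k\mathbb E_k\sum_he_h^{p-1}(z_h^k)\le\tfrac15\Big(n_p\frac{G_{p-1}}{n_{p-1}}+G_p\Big)=\tfrac25G_{p-1}+\tfrac15G_p.$$
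By (5), $\bar G=\sum_k(\bar v-v^{\pi_k})\le dG_0+G_p$. Therefore
$$d\sqrt{H\bar G}\le\sqrt{d^3HG_0}+d\sqrt{HG_p}\lesssim\Xi+d\sqrt{HG_p}.$$
Substitute these bounds, Lemma B.2 and $G^\circ\le2G_p$ into Lemma A.3(ii). By the AM–GM inequality,
$$G_p\le\tfrac25G_{p-1}+\tfrac15G_p+\tilde O\big(\Xi+d^{3/2}\sqrt{HG_p}\big)\le\tfrac25G_{p-1}+\tfrac25G_p+\tilde O(\Xi).$$
Thus $G_p\le\frac23G_{p-1}+\tilde O(\Xi)$, and $G_p\lesssim\Xi$ for all $p$.

Each policy in a phase is played twice, and there are $O(\log 2K)$ phases. So in the ideal run, $\sum(v^*-v^{\pi})\lesssim\Xi$, where the sum is over all episodes and $\pi$ is the policy played.

It remains to transfer this to the actual run. The realized return of an episode lies in $[0,1]$ and has conditional mean $v^\pi$. By Lemma F.1(b), in each of the two runs the total return is w.h.p. within $\tilde O(\sqrt K)$ of $\sum v^\pi$. By Lemma B.1 the two total returns agree. So $\sum(v^*-v^\pi)\lesssim\Xi$ in the actual run too. By Lemma F.1(a), its normalized regret is w.h.p. $\tilde O(\Xi)$. Multiplying by $H$ completes the proof. ∎

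## Appendix C: Proof of Theorem 5.2

We use several independent copies of a construction like that of Zhou et al. [2021]. Let
$$q=\min\{\lfloor\log_2A\rfloor,\lfloor d/4\rfloor\},\qquad m=\Big\lfloor\frac d{4q}\Big\rfloor,\qquad\Delta=\min\Big\{\frac1{4H},\ \frac q8\sqrt{\frac m{HK}}\Big\}.$$
Then $q=\Theta(\Gamma)$ and $mq\ge d/8$.

**The instances.** The actions are $\{\pm1\}^q$, with duplicates added to reach $A$ actions. The states are $x_1,\dots,x_m$, with reward $0$, and an absorbing state $y$, with reward $1$. The initial state is uniform on the $x_i$. An instance is specified by sign vectors $\xi_{h,i}\in\{\pm1\}^q$. From $(x_i,a)$ at stage $h$, the process moves to $y$ with probability
$$\frac1{2H}+\frac\Delta q\langle\xi_{h,i},a\rangle\in\Big[\frac1{4H},\frac3{4H}\Big],$$
and otherwise stays at $x_i$.

Let $\phi(x_i,a)=(1,a/\sqrt q)/\sqrt2$, placed in the $i$-th block of $q+1$ coordinates. Let $\phi(y,\cdot)$ be one further unit coordinate. This uses $m(q+1)+1\le d$ coordinates. For $|f|\le1$, the $i$-th block of the parameter of $P_hf$ is
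$$\sqrt2\,\Big(f(x_i)+\frac{f(y)-f(x_i)}{2H},\ \ \frac{\Delta\,(f(y)-f(x_i))}{\sqrt q}\,\xi_{h,i}\Big),$$
which has squared norm at most $3$. The whole parameter has squared norm at most $3m+1\le d$. So Assumption 3.1 holds.

**The cost of a wrong sign.** Under any policy, an episode avoids $y$ with probability at least $1/4$. Hence $x_i$ is visited at stage $h$ with probability between $1/(4m)$ and $1/m$. For the same reason, when $h\le H/2$,
$$V_{h+1}^*(y)-V_{h+1}^*(x_i)\ge(H-h)/4\ge H/8.$$
So each coordinate in which $a$ differs from $\xi_{h,i}$ contributes at least $(2\Delta/q)(H/8)$ to the gap $V_h^*(x_i)-Q_h^*(x_i,a)$.

**The probability of a wrong sign.** Flip one coordinate of one $\xi_{h,i}$. Use the chain rule and the bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. The divergence between the two laws of the interaction is at most
$$\frac Km\cdot8H\Big(\frac{2\Delta}q\Big)^2\le\frac12.$$
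By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniformly random signs, each coordinate of $\pi_k(x_i,h)$ is wrong with probability at least $1/4$.

Expected regret equals the expected sum of the gaps at the visited pairs. Its average over the instances is therefore at least
$$K\lfloor H/2\rfloor\,mq\cdot\frac14\cdot\frac1{4m}\cdot\frac{2\Delta}q\cdot\frac H8=\Omega(KH^2\Delta)=\Omega\big(\min\{HK,\sqrt{d\Gamma H^3K}\}\big).\qquad∎$$

## Appendix D: Proofs of Lemma 4.1 and the Lemmas in Appendix A

### D.1 Proof of Lemma 4.1

By scaling, take $R=1/2$. Fix a level $l$ and write $\rho=\rho_l$. If observation $k$ is stored at this level with weight $w_k$, let $x_k=w_k\phi(z_k)$ and $\eta_k=w_k(y_k-m(z_k))$. Otherwise let both be zero. Given the past and $z_k$, the vector $x_k$ is determined, and $\eta_k$ is centered with $|\eta_k|\le1$.

Let $\Sigma^{(k)}$ be the matrix of this level after observation $k$. Let $S_k=\sum_{j\le k}x_j\eta_j$ and $Z_k=\|S_k\|_{(\Sigma^{(k)})^{-1}}$. Let $T_k$ be the sum of the conditional variances of $\eta_1,\dots,\eta_k$. By Lemma F.1(a), w.h.p. for all $k$,
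$$\sum_{j\le k}\eta_j^2\le2T_k+\iota,\qquad T_k\le2\sum_{j\le k}\eta_j^2+2\iota.\tag{7}$$

**Concentration.** We have $\Sigma^{(k)}\succeq\Sigma^{(k-1)}$ and $\|x_k\|_{(\Sigma^{(k-1)})^{-1}}\le\rho$. Therefore
$$Z_k^2\le Z_{k-1}^2+\chi_k+\rho^2\eta_k^2,\qquad\text{where }\chi_k=2\eta_kx_k^\top(\Sigma^{(k-1)})^{-1}S_{k-1},$$
and $|\chi_k|\le2\rho Z_{k-1}|\eta_k|$.

Fix an integer $T\in[\iota,K+\iota]$ and put $\zeta=5\rho\sqrt{T\iota}$. Apply Lemma F.1(b) to $\chi_k\mathbf 1\{Z_{k-1}\le\zeta\}$ with parameter $s=\sqrt{\iota/T}/(2\rho\zeta)$. W.h.p. its partial sums are at most $4\rho\zeta\sqrt{T\iota}=\frac45\zeta^2$ whenever $T_k\le T$. For such $k$, (7) also gives $\rho^2\sum_{j\le k}\eta_j^2\le3\rho^2T\le\frac3{25}\zeta^2$. By induction, $Z_k\le\zeta$ as long as $T_k\le T$.

Take a union bound over $T$ and choose $T=\lceil T_k\rceil+\iota$. With (7), this gives
$$Z_k^2\le25\rho^2\iota(T_k+2\iota)\le50\rho^2\iota\Big(\sum_{j\le k}\eta_j^2+2\iota\Big).$$

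**Validity.** At any time, let $E=\|\hat\theta_l-\theta\|_{\Sigma_l}$. Then $E\le Z_k+\sqrt\lambda\|\theta\|_2\le Z_k+\rho$. Also $\sum_{j\le k}\eta_j^2\le F_l(\theta)=F_l(\hat\theta_l)+E^2$. Hence
$$E^2\le100\rho^2\iota\big(F_l(\theta)+3\iota\big)=2\cdot4^{-l}\big(F_l(\hat\theta_l)+E^2+3\iota\big).$$
Since $2\cdot4^{-l}\le1/2$, this implies $E\le\gamma_l$. By Cauchy–Schwarz, the predictions are valid everywhere.

**Widths.** Let $\mathsf v=\sum_k\sigma_k^2$. By (7), $F_l(\hat\theta_l)\le F_l(\theta)\le1+2\mathsf v+\iota$. Consider an observation stored at level $l\ge2$, or a discarded one, for which we set $l=l_{\max}+1$. It satisfied $\|\phi\|_{\Sigma_{l-1}^{-1}}\le\rho_{l-1}$, so its width is at most $2\gamma_{l-1}\rho_{l-1}\lesssim4^{-l}\sqrt{\mathsf v+1}$.

By Lemma F.2, level $l$ stores $\tilde O(d4^l)$ observations. At most $K\le4^{l_{\max}}$ observations are discarded. The $\tilde O(d)$ observations at level 1 have width at most $1$. Summing over levels gives $\tilde O(d\sqrt{\mathsf v}+d)$. ∎

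### D.2 Proof of Lemma A.1

Let $D=V-V'$. Since $\Phi(D_{H+1})=0\le\Phi(D_1)$,
$$\mathbb E_k\sum_hP_h[\Phi(D_{h+1})](z_h^k)\le\mathbb E_k\sum_h\Phi\big(D_h(s_h^k)\big).$$
Moreover, $D_h(s)-P_hD_{h+1}(s,a)=g_h^V(s,a)-g_h^{V'}(s,a)$. Hence
$$\Phi\big(D_h(s_h^k)\big)-\Phi\big(P_hD_{h+1}(z_h^k)\big)\le C\big(|g_h^V|+|g_h^{V'}|\big)(z_h^k).$$
Sum over $h$ and take expectations. ∎

### D.3 Proof of Lemma A.2

Drop the indices $h$, $h+1$ and $\alpha$, and write $P_kf=P_hf(z_h^k)$ and $J_kf=J_h^\alpha f(z_h^k)$.

Every block $B_t$ lies in one interval $[2^{j^*},2^{j^*+1})$ and has nominal length $2^i$ for some $1\le i\le j^*$. There are $O(\log^2 2K)$ pairs $(i,j^*)$, so it suffices to treat one pair. The blocks $B_t$ under consideration are then disjoint.

For a nonempty block $B$, let $\nabla_B=V_{\min B}-V_{\max B}$. Over disjoint blocks, these functions sum to at most $16$ pointwise.

**Two inequalities for the Huber function.** Let
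$$\mathsf B(x,m)=\int_m^x\big(\Phi_\alpha'(y)-\Phi_\alpha'(m)\big)\,dy,$$
so that $J_kf=P_k\,\mathsf B(f,P_kf)$. For $x,m\ge0$,
$$\mathsf B(x,m)\ge\frac1{2\alpha}\big(\min(x,2\alpha)-\min(m,2\alpha)\big)^2,\tag{8}$$
$$\mathsf B(x,m)\ge\tfrac12(x-\alpha)_+\qquad\text{if }m\le\alpha/2.\tag{9}$$
For (8), keep only the part of the integral inside $[0,2\alpha]$. For (9), keep only the part above $\alpha$, where the integrand is at least $1/2$.

Let $\nu$ be the dominating measure from Lemma F.3. Call $t$ *heavy* if $\int\nabla_{B_t}\,d\nu>\alpha/2$, and *light* otherwise.

**Heavy nodes.** Since $\nu$ has mass at most $2d$, there are at most $64d/\alpha$ heavy nodes. The slice $f_t$ is a 1-Lipschitz function of $\min(D_t,2\alpha)$. By (8), its variance at $z_h^k$ is therefore at most $2\alpha J_kD_t$. For $k\in I_t$ we have $D_t=V_{k[i]}-V_{k[i-1]}$, so $\sum_t\mathsf v_t\le2\alpha\Psi$. By Cauchy–Schwarz,
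$$\sum_{t\text{ heavy}}\big(d\sqrt{\mathsf v_t}+d\alpha\big)\le d\sqrt{128\,d\,\Psi}+64d^2.$$

**Light nodes: a reduction.** We have $\mathsf v_t\le\alpha\mu_t$. Considering the cases $\mu_t\le\alpha$ and $\mu_t>\alpha$ separately gives
$$\min\{\mu_t,\ d\sqrt{\mathsf v_t}+d\alpha\}\le2d\sqrt{\alpha\mu_t}.$$
Define the *class* of episode $k$ as the largest $j\in\{0,\dots,j^*\}$ with $P_k(V_{k[j]}-V_k)\le\alpha/2$. If $t$ is light, every $k\in I_t$ has class at least $i$, because $P_k\le\nu$.

Let $\mu_{t,j}$ be the part of $\mu_t$ that comes from episodes of class $j$. Since $\sqrt{\mu_t}\le\sum_j\sqrt{\mu_{t,j}}$, it remains to prove, for each $j\in[i,j^*]$, that
$$\sum_{t\text{ light}}\sqrt{\mu_{t,j}}\lesssim\sqrt{d(1+\Psi)/\alpha}.\tag{10}$$
Fix such a $j$. From now on, $t$ ranges over light nodes and $k$ over episodes of class $j$.

**A random coloring.** Call the dyadic blocks of length $2^j$ *cells*. Each $B_t$ lies in a single cell. If $j<j^*$, call a cell *active for a state $s$* if its parent block $B$, of length $2^{j+1}$, has $\nabla_B(s)>\alpha/4$. If $j=j^*$, there is only one cell, and we call it active for every $s$. Each state has at most $128/\alpha$ active cells.

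Give the cells independent uniform colors from a set of $N=256/\alpha$ colors. Nodes and episodes inherit the color of their cell. Define
$$f_t'(s)=f_t(s)\,\mathbf 1\{\text{no cell active for }s,\text{ other than the cell of }t,\text{ has the color of }t\},$$
$$\mu_t'=\sum_{k\in I_t}P_kf_t',\qquad Y_k=\sum_{t\le k,\ t\text{ has the color of }k}f_t'.$$
In the rest of this proof, $\mathbb E$ is over the coloring only. A union bound gives $\mathbb Ef_t'\ge f_t/2$. Since $0\le\mu_t'\le\mu_{t,j}$, it follows that
$$\mathbb E\sqrt{\mu_t'}\ge\tfrac12\sqrt{\mu_{t,j}}.\tag{11}$$

**Charging to later episodes.** Let $x_t=\sum_{k\in I_t}\phi(z_h^k)$. Let $p_t$ be the parameter of $P_hf_t'$, so that $\|p_t\|_2\le8\sqrt d$ and $\mu_t'=\langle p_t,x_t\rangle$. Apply Lemma F.4 separately to the vectors $x_t$ of each color, in increasing order of $t$. This gives weights with $\sum_t\tau_t\lesssim Nd$ and
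$$\mu_t'\le\tau_t\Big(\frac1K+\sum_{k\ge t,\ k\text{ has the color of }t}P_kf_t'\Big).$$
By Cauchy–Schwarz, for every coloring,
$$\sum_t\sqrt{\mu_t'}\lesssim\sqrt{Nd\Big(1+\sum_kP_kY_k\Big)}.\tag{12}$$

We bound $\mathbb EP_kY_k$ by splitting the nodes in $Y_k$ into two groups.

*Nodes in the cell of $k$.* The intervals $[t-\ell(t),t]$ of these nodes are disjoint and lie in $[k[j],k]$. Since $f_t\le(D_t-\alpha)_+$, their total contribution to $Y_k$ is at most $(V_{k[j]}-V_k-\alpha)_+$. As $k$ has class $j$, (9) shows that the $P_k$-mean of this function is at most $2J_k(V_{k[j]}-V_k)$.

*Nodes in other cells.* These exist only if $j<j^*$. Fix a state $s$. If the cell of $k$ is active for $s$, these nodes contribute zero to $Y_k(s)$, by the definition of $f_t'$. Otherwise their expected contribution is at most $N^{-1}\sum_tf_t(s)\le16/N=\alpha/16$.

In the second case, $(V_{k[j+1]}-V_k)(s)\le\alpha/4$. The $P_k$-mean of $V_{k[j+1]}-V_k$ exceeds $\alpha/2$, because $k$ has class $j$. By (8), $\mathsf B$ is at least $\alpha/32$ at every such $s$. Averaging over $s\sim P_k$, these nodes contribute at most $2J_k(V_{k[j+1]}-V_k)$.

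Together, the two groups give $\mathbb E\sum_kP_kY_k\le2\Psi$. Take expectations in (12), and use (11) and Jensen's inequality. This proves (10), and hence the lemma. ∎

### D.4 Proof of Lemma A.3

The function $V_t$ is determined before episode $t$. So the target of every regression instance is fixed before its first observation, and Lemma 4.1 applies. Work on the event that its conclusions hold for all instances.

**Part (i).** Define
$$w_{k,h}=\big[U_{k,h}-r_h-P_h(V_{k^\circ,h+1}-\bar V_{h+1})\big]+\sum_{t:\,k\in I_t}\Big[P_hD_{t,h+1}-\sum_\alpha L_{k,h}^{t,\alpha}\Big].$$
Every bracket is nonnegative, by Lemma 4.1 and (3). By (2), the update of SLICE is
$$Q_{k,h}=\min\{Q_{k-1,h},\ r_h+P_hV_{k,h+1}+u_{k,h}+e_h+w_{k,h}\}.\tag{13}$$
Both $u_{k,h}$ and $V_{k,h+1}$ are nonincreasing in $k$, so the first claim follows by induction on $k$. Since $r_h+P_hV_{k,h+1}\le c_h$, it implies $Q_{k,h}\ge r_h+P_hV_{k,h+1}$. Thus $V_k$ is a supersolution.

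**Part (ii).** Let
$$\mathcal V=\sum_{k,h}\mathbb V_h(V_{k^\circ,h+1}-\bar V_{h+1})(z_h^k),\qquad\Psi=\sum_{h,\alpha}\Psi_{h,\alpha}.$$
By Lemma 4.1 and Cauchy–Schwarz, the root instances contribute $\tilde O(d\sqrt{H\mathcal V}+dH)$ to $\sum_{k,h}w_{k,h}(z_h^k)$.

The total error of one slice instance is at most $\mu_t$, because its predictions are nonnegative. It is also $\tilde O(d\sqrt{\mathsf v_t}+d\alpha)$, by Lemma 4.1. The remainders in (3) contribute $\tilde O(H)$ in total. Lemma A.2 and Cauchy–Schwarz over $(h,\alpha)$ now give
$$\sum_{k,h}w_{k,h}(z_h^k)\lesssim d\sqrt{H\mathcal V}+d^{3/2}\sqrt{H\Psi}+d^2H.\tag{14}$$

By (i), (1) and monotonicity, $\mathrm{Res}_k(V_t)\le\mathrm{Res}_k(V_{k^\circ})$ for $k^\circ\le t\le k$. The contribution of each episode to $\mathcal V$ and to $\Psi$ is nonnegative and at most $\tilde O(H)$. So Lemma A.1 and Lemma F.1(a) give, w.h.p.,
$$\mathcal V\lesssim\bar G+G^\circ+H,\qquad\Psi\lesssim G^\circ+H.\tag{15}$$

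The policy is greedy, so $V_{k,h}(s_h^k)=Q_{k,h}(z_h^k)$. By (13),
$$X_k:=\sum_h\big(g_h^{V_k}-e_h\big)_+(z_h^k)\le\sum_h(u_{k,h}+w_{k,h})(z_h^k).$$
We always have $X_k\in[0,16H]$. By (i),
$$G\le\sum_k\mathbb E_k\sum_he_h(z_h^k)+\sum_k\mathbb E_kX_k.$$
By Lemma F.1(a), the last sum is w.h.p. at most $2\sum_kX_k+32H\iota$. Combining this with (14) and (15) proves (ii).

**Part (iii).** By (i) and (1),
$$G=\sum_k(v_k-v^*)+\sum_k(v^*-v^{\pi_k}),$$
and every term is nonnegative. The sequence $v_k$ is nonincreasing, so $v_n-v^*\le G/n$. Since $k^\circ\ge\lceil k/2\rceil$, we also have $\sum_k(v_{k^\circ}-v^*)\le2\sum_k(v_k-v^*)$. Hence $G^\circ\le2G$. ∎

## Appendix E: Proofs of the Lemmas in Appendix B

### E.1 Proof of Lemma B.1

Fix a phase and a stage $h$ of the ideal run, and drop their indices. Write $\phi_k=\phi(z_h^k)$, $\tilde\phi_k=\phi(\tilde z_h^k)$ and $\tilde\omega_k=\omega_k(\tilde z_h^k)$. By Lemma 4.1, w.h.p.
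$$\omega_k\ge\sigma_k^2\ge\mathbb V_h\bar V_{h+1}\quad\text{everywhere, for all }k.\tag{16}$$

**Comparing the two designs.** We claim that w.h.p.
$$\tilde\Lambda\succeq\Lambda_{n+1}/8.\tag{17}$$
Let $\kappa=\sqrt d/M=1/(30d\iota)$. Since $\Lambda_k\succeq I/d$, the definition of $\omega_k$ gives
$$\|\phi(z)\|_{\Lambda_k^{-1}}^2/\omega_k(z)\le\kappa.\tag{18}$$
For $\|x\|_2\le\sqrt d$, let $X_k(x)=\min\{\kappa,\ \langle x,\phi_k\rangle^2/\omega_k(z_h^k)\}$. Define $\tilde X_k(x)$ in the same way from the replay episode. Given the history before main episode $k$, these two variables have the same law. Both are $2H\sqrt d$-Lipschitz in $x$.

Take a net of this ball with resolution $\kappa/(2nH\sqrt d)$. It can be chosen with at most $(1+4nHd/\kappa)^d\le e^{d\iota}$ points. At each point, apply Lemma F.1(a) to both sequences with $y=2d\iota$. Passing to the nearest net point changes each sum by at most $\kappa$. So w.h.p., for all $x$ in the ball,
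$$\sum_kX_k(x)\le4\sum_k\tilde X_k(x)+10\kappa d\iota+5\kappa\le4\sum_k\tilde X_k(x)+\tfrac12.$$
If $\|x\|_{\Lambda_{n+1}}=1$, then $x$ lies in the ball, and by (18) the truncation in $X_k(x)$ has no effect. Hence $1\le4\|x\|_{\tilde\Lambda}^2+\frac12$, which proves (17).

**Concentration for a fixed design.** The main episodes of a phase do not use its replay data. Condition on the earlier phases, on all main episodes of this phase, and on each replay trajectory up to $\tilde z_h^k$. This determines the design, the weights, and the event $\mathcal E$ that (16) and (17) hold. The next states $\tilde s_{h+1}^k$ remain independent, with laws $P_h(\cdot\mid\tilde z_h^k)$.

Write $P_h\bar V_{h+1}=\langle\phi,\theta\rangle$, and let $\langle\phi,\hat\theta\rangle$ be the estimate $\hat q$ before projection. Let $\eta_k$ be the centered responses. For any $x$,
$$x^\top(\hat\theta-\theta)=-\frac1d\,x^\top\tilde\Lambda^{-1}\theta+\sum_k\frac{x^\top\tilde\Lambda^{-1}\tilde\phi_k}{\tilde\omega_k}\,\eta_k.$$
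The first term is at most $\|x\|_{\tilde\Lambda^{-1}}$ in absolute value. On $\mathcal E$, the sum has variance at most $\|x\|_{\tilde\Lambda^{-1}}^2$ by (16). Each summand is at most $3\|x\|_{\tilde\Lambda^{-1}}/M$ in absolute value, by (17) and the definition of $\omega_k$.

Let $1\le y\le d\iota$, and let $x\ne0$ be determined by the conditioning. Apply Lemma F.1(b) with $s=\sqrt y/\|x\|_{\tilde\Lambda^{-1}}$. On $\mathcal E$, with conditional probability at least $1-2e^{-y}$,
$$|x^\top(\hat\theta-\theta)|\le3\sqrt y\,\|x\|_{\tilde\Lambda^{-1}}\le9\sqrt y\,\|x\|_{\Lambda_{n+1}^{-1}}.\tag{19}$$

Call a state $s$ *bad* if the projection changes $\hat q(s,a)$ for some action $a$. Fix $s$.

- If $\Gamma=1+\log A$, apply (19) to the $A$ features of $s$ with $y=\Gamma\iota\ge\iota+\log A$.
- If $\Gamma=d$, apply (19) to the $d$ columns of $\tilde\Lambda^{1/2}$ with $y=\iota$. This gives $\|\hat\theta-\theta\|_{\tilde\Lambda}\le3\sqrt{d\iota}$, and then by (17) no state is bad.

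In both cases, $\Pr(\mathcal E\text{ holds and }s\text{ is bad})\le2de^{-\iota}$.

**Bad states are not visited.** The set of bad states is fixed before the next phase begins. Given the past, each stage-$h$ state of that phase has a law dominated by one fixed measure of mass at most $2d$. This follows from Lemma F.3 for $h\ge2$, and from Assumption 3.2 for $h=1$. By Fubini's theorem, the probability that $\mathcal E$ holds and a given visited state is bad is at most $4d^2e^{-\iota}$. So w.h.p. the ideal run visits no bad state.

To choose actions and form responses, the algorithm evaluates $\bar q^{\,p}$ only at states visited in phase $p+1$. By induction over time, the two runs have the same trajectories as long as none of these states is bad. ∎

### E.2 Proof of Lemma B.2

Apply Lemma A.1 with $V=\bar V$, $V'=0$ and $\Phi(x)=x^2$. With Lemma F.1(a), this gives $\sum_{k,h}\mathbb V_h\bar V_{h+1}(z_h^k)\lesssim n+H$. Also $\mathbb V_h(\bar V_{h+1}^2)\le4\mathbb V_h\bar V_{h+1}$.

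The excess $\sigma_{k,h}^2-\mathbb V_h\bar V_{h+1}$ is at most the width of instance $(2)$ plus twice the width of instance $(1)$. So Lemma 4.1 gives
$$\sum_{k,h}\big(\sigma_{k,h}^2(z_h^k)+1/H\big)\lesssim n+H+d\sqrt{H(n+H)}+dH\lesssim n+d^2H.$$

Let $x_{k,h}=\|\phi(z_h^k)\|_{\Lambda_{k,h}^{-1}}$, and evaluate $\sigma_{k,h}^2$ and $\omega_{k,h}$ at $z_h^k$. By (18) and Lemma F.2, $\sum_{k,h}x_{k,h}^2/\omega_{k,h}\lesssim dH$. Whichever term attains the maximum defining $\omega_{k,h}$,
$$x_{k,h}\le\sqrt{\sigma_{k,h}^2+1/H}\ \frac{x_{k,h}}{\sqrt{\omega_{k,h}}}+M\,\frac{x_{k,h}^2}{\omega_{k,h}}.$$
By Cauchy–Schwarz,
$$\sum_{k,h}u_{k,h}(z_h^k)=15\beta\sum_{k,h}x_{k,h}\lesssim\sqrt\Gamma\Big(\sqrt{dH(n+d^2H)}+d^{5/2}H\Big).$$
The claim follows from $\Gamma\le d$ and $n\le K$. ∎

### E.3 Proof of Lemma B.3

Drop the phase index and let $\Delta_h=V_{n,h}-V_h^\pi$. We have $c_h-Q_h^\pi\ge15$ and $u_{n,h}\ge15b_h$. For $z=(s,\pi(s,h))$, Lemma A.3(i) gives
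$$\Delta_h(s)\ge\min\{15,\ 15b_h(z)+P_h\Delta_{h+1}(z)\}.$$
Let $X=\min\{1,\sum_hb_h(z_h)\}$. Backward induction, using the concavity of $\min(1,\cdot)$, yields
$$v_n-v^\pi\ge15\,\mathbb E^\pi X.\tag{20}$$

Let $\tau$ be the first stage $h$ with $\sum_{h'\le h}b_{h'}(z_{h'})>1$, or $H+1$ if there is none. By (6), the errors before stage $\tau$ sum to at most $2X$. By (6) and telescoping, the remaining errors have expected sum at most
$$\mathbb E^\pi\sum_{h\ge\tau}\big(\bar V_h(s_h)-P_h\bar V_{h+1}(z_h)\big)=\mathbb E^\pi\bar V_\tau(s_\tau)\le\Pr(\tau\le H)\le\mathbb E^\pi X.$$
Thus $\mathbb E^\pi\sum_he_h(z_h)\le3\,\mathbb E^\pi X$, and (20) completes the proof. ∎

## Appendix F: Auxiliary Lemmas

**Lemma F.1 (standard martingale bounds).** Let $y>0$.

(a) Let $X_k\in[0,B]$ be adapted, with conditional means $\bar X_k$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-y}$:
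$$\sum_{k\le n}X_k\le2\sum_{k\le n}\bar X_k+By,\qquad\sum_{k\le n}\bar X_k\le2\sum_{k\le n}X_k+2By.$$

(b) Let $\chi_k$ be martingale differences with $|\chi_k|\le B$ and conditional variances $\varsigma_k^2$. Fix $0<s\le1/B$. With probability at least $1-e^{-y}$, for all $n$,
$$\sum_{k\le n}\chi_k\le s\sum_{k\le n}\varsigma_k^2+y/s.$$

*Proof.* Use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, and $e^x\le1+x+x^2$ on $[-1,1]$. Apply Ville's inequality to the resulting exponential supermartingales. ∎

**Lemma F.2 (Abbasi-Yadkori et al., 2011, Lemma 11).** Let $\|x_i\|_2\le X$ and $\Sigma_i=\lambda I+\sum_{j\le i}x_jx_j^\top$. Then
$$\sum_{i\le n}\min\{1,\|x_i\|_{\Sigma_{i-1}^{-1}}^2\}\le2d\log\big(1+nX^2/(d\lambda)\big).$$

**Lemma F.3.** For each $h$ there is a measure $\nu$ of mass at most $2d$ such that $P_h(\cdot\mid z)\le\nu$ for all $z$.

*Proof.* Choose a basis $\phi(z_1),\dots,\phi(z_r)$ of the span of the features whose volume is at least half the supremum over such bases. By Cramer's rule, every feature is a combination of these vectors with coefficients in $[-2,2]$. The probability of any measurable set is linear in the feature. So $\nu=2\sum_iP_h(\cdot\mid z_i)$ works. ∎

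**Lemma F.4.** Let $x_1,\dots,x_n\in\mathbb R^d$ with $n\le K$ and $\|x_i\|_2\le K$. There are weights $\tau_i>0$ with $\sum_i\tau_i\lesssim d$ such that, for all $i$ and all $\|p\|_2\le8\sqrt d$,
$$|\langle p,x_i\rangle|\le\tau_i\Big(\frac1K+\sum_{j\ge i}|\langle p,x_j\rangle|\Big).$$

*Proof.* We use online $\ell_1$ Lewis weights in reverse order. Let $\lambda=1/(64dK^2)$ and $\Sigma_{n+1}=\lambda I$. For $i=n,\dots,1$, set
$$\tau_i=\max\big\{1/K,\ \min(1,\|x_i\|_{\Sigma_{i+1}^{-1}})\big\},\qquad\Sigma_i=\Sigma_{i+1}+x_ix_i^\top/\tau_i.$$
Then $\tau_i\le1/K+\min\{1,\|x_i\|_{\Sigma_{i+1}^{-1}}^2/\tau_i\}$. Lemma F.2, applied to the vectors $x_i/\sqrt{\tau_i}$, gives $\sum_i\tau_i\lesssim d$.

Next, $\|x_j\|_{\Sigma_j^{-1}}\le\tau_j$ for every $j$. This is immediate if $\tau_j<1$, and it follows from $\Sigma_j\succeq x_jx_j^\top$ if $\tau_j=1$. Hence $|\langle p,x_j\rangle|\le\tau_j\|p\|_{\Sigma_i}$ for all $j\ge i$. Therefore
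$$\|p\|_{\Sigma_i}^2=\lambda\|p\|_2^2+\sum_{j\ge i}\frac{\langle p,x_j\rangle^2}{\tau_j}\le\|p\|_{\Sigma_i}\Big(\frac1K+\sum_{j\ge i}|\langle p,x_j\rangle|\Big).$$
For $p\ne0$, divide by $\|p\|_{\Sigma_i}$ and use $|\langle p,x_i\rangle|\le\tau_i\|p\|_{\Sigma_i}$. ∎
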